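# WHICH MIXED EQUILIBRIA CAN EVOLUTIONARY SELECTION STABILIZE?

Claude

*Autonomous unpublished manuscript*

This paper determines which mixed Nash equilibria of generic normal-form games are stable in some sign-preserving or monotonic selection dynamics. The dynamics is required to be *responsive*: growth rates are differentiable at the equilibrium and react to first order in every randomizing population. The main result classifies the possible support sizes. Two randomizing players can have supports of any equal size. Three randomizing players are impossible. With $r\ge 4$ randomizing players, the face spanned by the supports must have even dimension at most $2r$, and each player must account for less than half of it. Every case that meets these conditions occurs on an open set of games, with asymptotic stability in a smooth aggregate monotonic dynamics chosen for the game. At completely mixed equilibria responsiveness cannot be dropped.

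KEYWORDS: Mixed equilibrium, selection dynamics, aggregate monotonicity, stability.

## 1. INTRODUCTION

EVOLUTIONARY ARGUMENTS FOR NASH EQUILIBRIUM are weakest where players randomize. With one population for each player role, Ritzberger and Weibull (1995, Propositions 2 and 6) show that the replicator dynamics makes only strict equilibria asymptotically stable, and that it has no asymptotically stable closed set in the relative interior of a face of positive dimension. They also study the *aggregate monotonic* dynamics of Samuelson and Zhang (1992), in which each population follows the replicator dynamics at its own state-dependent speed. They describe asymptotic stability in this class as "virtually" confined to strict equilibria. Their Proposition 5 shows that an interior equilibrium cannot be stable in *all* of these dynamics, unless every state is a rest point.

This leaves open which mixed equilibria are stable in *some* of them, and hence how far the instability results extend beyond the replicator dynamics. One exception has long been known. The payoff-normalized replicator dynamics can make the mixed equilibrium of a $2\times2$ game asymptotically stable (Maynard Smith (1982), Hofbauer and Sigmund (1988)).

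The present paper answers the question for generic games with any number of players, and for all sign-preserving or monotonic dynamics that are responsive at the equilibrium. Suppose $r$ players randomize, player $i$ over $d_i+1$ strategies, and let $d=\sum_i d_i$. Then stability requires

$$r=2\ \text{ and }\ d_1=d_2,\qquad\text{or}\qquad r\ge4,\quad d\text{ even},\quad d\le 2r,\quad \max_i d_i<d/2. \tag{A}$$

Thus two players can sustain arbitrarily large supports, three cannot all randomize, and four or more can use at most three strategies each on average. No further restriction on support sizes holds: every case in (A) occurs on an open set of games, with asymptotic stability. The stabilizing speeds depend on the game, and the stability obtained is local.

Several ingredients are known. The linearization at a mixed equilibrium has zero trace, so stability requires purely imaginary eigenvalues (Eshel and Akin (1983), Crawford (1985), Hofbauer and Sigmund (1988)). Cressman (1997) relates the linearizations of smooth selection dynamics to that of the replicator dynamics, and Proposition 1 below is essentially his observation. Jordan (1993) gives a three-player example of instability. Our speeds use the damping feedback of Jurdjevic and Quinn (1978), and the separation of time scales in Lemma 2 is in the spirit of Fisher and Fuller (1958).

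Later work has addressed neighboring questions. Vlatakis-Gkaragkounis et al. (2020) extend the restriction to strict equilibria to regularized learning. So and Ma (2025) study equilibria whose Jacobian has imaginary spectrum under *every* positive definite block-diagonal rescaling, whereas we ask for *one* rescaling by player-specific scalars. For much wider classes of dynamics, stability is tied to the index of the equilibrium (Demichelis and Ritzberger (2003); see Du (2026) for a recent converse in symmetric games). To our knowledge, neither the classification (A) nor the generic sufficiency of the spectral condition in Theorem 1 has appeared before.

Section 2 fixes notation, and Section 3 reduces stability to a condition on eigenvalues. Section 4 studies that condition. The main results are in Section 5 and examples in Section 6. Section 7 lists open questions. Two proofs are deferred to the Appendix.

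## 2. NOTATION AND DEFINITIONS

### 2.1. The Game

There are $n$ players with finite pure strategy sets $S_i$. The polyhedron of mixed strategy combinations is $\Delta$, and $U_i$ is the expected payoff of player $i$. The *excess payoff* of her strategy $k$ is

$$g_i^k(\sigma)=U_i(\sigma_{-i},k)-U_i(\sigma).$$

With the strategy sets fixed, a statement holds for *generic* games if it holds outside a closed set of payoffs of Lebesgue measure zero.

Let $\sigma^*$ be a Nash equilibrium with supports $X_i\subset S_i$, and let $\Delta(X)$ be the face they span. Put $d_i=|X_i|-1$ and $d=\sum_i d_i$. The *randomizers* are the players with $d_i\ge1$, and we number them $1,\dots,r$. The equilibrium is *mixed* if $r\geq1$, and its *format* is $(d_1,\dots,d_r)$. A format is *admissible* if it satisfies (A).

Choose a reference strategy in each $X_i$. Let $z\in\mathbb R^d$ list the deviations $\sigma_i^k-\sigma_i^{*k}$ for the other strategies in the supports. These are coordinates on $\Delta(X)$, and $d_i$ of them *belong* to player $i$. Let $P_i$ be the projection onto these, and let

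$$D_w=\sum_{i=1}^r w_iP_i,\qquad w\in\mathbb R^r_{++}.$$

We partition $d\times d$ matrices into blocks by players. A matrix is *hollow* if its diagonal blocks vanish, and $\mathcal M$ is the space of hollow matrices. The *rescalings* of $J\in\mathcal M$ are the hollow matrices $D_wJ$.

### 2.2. Dynamics

A *selection dynamics* is a system $\dot\sigma_i^k=\sigma_i^kf_i^k(\sigma)$ on $\Delta$, with $f$ Lipschitz continuous and $\sum_k\sigma_i^kf_i^k=0$. Every face is invariant. As in Ritzberger and Weibull (1995), the dynamics is

- *sign-preserving* (SPS) if $f_i^k<0\Leftrightarrow g_i^k<0$ whenever $\sigma_i^k>0$;
- *monotonic* if $f_i^k<f_i^l\Leftrightarrow g_i^k<g_i^l$;
- *aggregate monotonic* (AMS) if $f_i^k=\omega_ig_i^k$ for positive functions $\omega_i$, the *speeds*.

AMS dynamics are both sign-preserving and monotonic. The replicator dynamics has all speeds equal to one.

On $\Delta(X)$ the replicator dynamics reads $\dot z=Jz+O(|z|^2)$, and we call $J$ the *Jacobian* of $\sigma^*$. It is hollow, because player $i$ is indifferent on $X_i$ as long as the others play $\sigma^*_{-i}$. The equilibrium is *regular* if $J$ is invertible and $g_i^k(\sigma^*)<0$ for all $k\notin X_i$. Generic games have finitely many equilibria, all regular (Harsanyi (1973), van Damme (1987)). A regular equilibrium persists in nearby games, with the same supports and a nearby Jacobian.

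DEFINITION: An SPS or monotonic dynamics is *responsive* at $\sigma^*$ if, for each randomizer $i$, the restrictions to $\Delta(X)$ of the functions $f_i^k$, $k\in X_i$, are differentiable at $\sigma^*$ and their derivatives are not all zero. A mixed equilibrium is *potentially stable* if it is Lyapunov stable in some such dynamics.

## 3. LINEARIZATION

Call a real matrix *neutral* if all its eigenvalues are nonzero and purely imaginary. A neutral matrix has even order, and its odd powers, including its inverse, have zero trace.

PROPOSITION 1: *Let $\sigma^\ast$ be a regular mixed equilibrium.*

(a) *A dynamics that is responsive at $\sigma^\ast$ has the form $\dot z=D_wJz+o(|z|)$ on $\Delta(X)$, for some $w\in\mathbb R^r_{++}$. If $\sigma^\ast$ is Lyapunov stable in it, then $D_wJ$ is neutral.*

(b) *An AMS dynamics is responsive at $\sigma^\ast$ if the speeds of the randomizers are continuous there. This is automatic if no randomizer uses all her pure strategies.*

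PROOF: See Appendix.

## 4. NEUTRAL RESCALINGS

Let $L\in\mathcal M$ be neutral, with $d=2m$ and eigenvalues $\pm\mathrm i\nu_1,\dots,\pm\mathrm i\nu_m$. Call $L$ *nonresonant* if $\sum_jk_j\nu_j\ne0$ for all integer vectors $k$ with $1\le\sum_j|k_j|\le4$. The eigenvalues are then distinct.

Whenever they are distinct, let $\rho_j(w)$ be the real part of the eigenvalue of $D_wL$ near $\mathrm i\nu_j$, for $w$ near $\mathbf 1=(1,\dots,1)$. Let $W(L)\subset\mathbb R^r$ be the span of the gradients $\nabla\rho_j$ at $\mathbf 1$. These gradients sum to zero because $\operatorname{tr}D_wL=0$. They are orthogonal to $\mathbf 1$ because all multiples $tL$, $t>0$, are neutral. Hence

$$\dim W(L)\le\min\{m,r\}-1. \tag{1}$$

Call $L$ *tunable* if it is neutral with distinct eigenvalues and $\dim W(L)=m-1$. Then the only linear relation among the gradients is that they sum to zero. For odd $k$, differentiation of the sum of the $k$th powers of the eigenvalues gives, at $w=\mathbf 1$,

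$$\nabla\operatorname{tr}(D_wL)^k=2k\sum_j(-\nu_j^2)^{(k-1)/2}\,\nabla\rho_j\in W(L). \tag{2}$$

We use standard facts on semi-algebraic sets (Bochnak, Coste, and Roy (1998, Chapter 2)). Projections and closures of such sets are semi-algebraic and have no larger dimension, and $\dim(\overline B\setminus B)<\dim B$ for nonempty $B$. A set is *negligible* if it lies in a semi-algebraic set of lower dimension than the ambient space. Every semi-algebraic null set is negligible.

LEMMA 1: *For every format there is a negligible set $\mathcal E\subset\mathcal M$ with the following property. If $J\notin\mathcal E$ has a neutral rescaling, then the format is admissible, and $J$ has a nonresonant rescaling which is tunable if $r\ge4$.*

PROOF: A matrix with a neutral rescaling is invertible and of even order $d=2m$. The $d_i$ rows of player $i$ are supported on $d-d_i$ columns, so $d_i\le m$ for all $i$. In particular $r\ge2$. There are four cases.

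(i) Let $r=2$, so that $d_1=d_2=m$. The eigenvalues of $D_wJ$ are $\pm\sqrt{w_1w_2\mu_j}$, where the $\mu_j$ are the eigenvalues of $J_{12}J_{21}$. Consider the product of $\sum_jk_j\sqrt{\mu_j}$ over all integer vectors with $1\le\sum|k_j|\le4$. It is a nonzero symmetric polynomial in the $\mu_j$, hence a nonzero polynomial in $J$. Let $\mathcal E$ be its zero set.

(ii) Let $r=3$. Every nonzero term in the trace of the cube of a hollow matrix involves three different players. Therefore

$$\operatorname{tr}(D_wJ)^3=w_1w_2w_3\operatorname{tr}J^3.$$

The polynomial $\operatorname{tr}J^3$ does not vanish identically on $\mathcal M$, and off its zero set no rescaling is neutral.

(iii) Let $r\ge4$ and, say, $d_1=m$. Separating player 1 from the rest gives $m\times m$ blocks

$$J=\begin{pmatrix}0&A\\B&C\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}-B^{-1}CA^{-1}&B^{-1}\\A^{-1}&0\end{pmatrix}.$$

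Thus $\operatorname{tr}(D_wJ)^{-1}=-\operatorname{tr}(B^{-1}CA^{-1})/w_1$. Here $A$ and $B$ are arbitrary invertible matrices and $C$ ranges over a nonzero subspace. So this trace is nonzero outside a negligible set, and then no rescaling is neutral.

(iv) Let $r\ge4$ and $\max_id_i<m$. Let $\mathcal M_0$ consist of the invertible $J\in\mathcal M$ that commute with no block-diagonal matrix other than the multiples of the identity. This set has an algebraic complement. It is invariant under rescaling, since $D_w$ commutes with every block-diagonal matrix.

*Step 1: $\mathcal M_0$ is nonempty, so its complement is negligible.* List the coordinates player by player as $x_1,\dots,x_{2m}$, and place them on a circle in the order

$$x_1,\ x_{m+1},\ x_2,\ x_{m+2},\ \dots,\ x_m,\ x_{2m}.$$

The indices of neighbors differ by at least $m-1$, while those of coordinates of one player differ by at most $m-2$. So the permutation matrix $\Pi$ that rotates the circle by one place is hollow.

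The matrices commuting with $\Pi$ are the combinations of $I,\Pi,\dots,\Pi^{2m-1}$, and these powers have disjoint supports. Player 1 occupies places $1,3,\dots,2d_1-1$. Since $d_1<m$, no nontrivial rotation preserves this set. Hence none of $\Pi,\dots,\Pi^{2m-1}$ is block-diagonal, and $\Pi\in\mathcal M_0$.

*Step 2: Nonresonance.* Let $J\in\mathcal M_0$ and let $L=D_wJ$ be neutral. The map $(T,N)\mapsto TNT^{-1}$ sends $GL_d(\mathbb R)\times\mathcal M$ into the traceless matrices. Its derivative at $(I,L)$ has image

$$\{YL-LY:Y\in\mathbb R^{d\times d}\}+\mathcal M.$$

If $\operatorname{tr}(Z\,\cdot)$ vanishes on this image, then $Z$ commutes with $L$ and is block-diagonal, so $Z$ is scalar. The map is therefore a submersion at $(I,L)$. Consequently every traceless matrix near $L$ is similar to a hollow matrix near $L$.

Multiplying the $2\times2$ diagonal blocks of a real Schur form of $L$ by factors close to one gives nonresonant matrices arbitrarily near $L$. So $J$ lies in the closure of the semi-algebraic set $\mathcal B\subset\mathcal M$ of matrices that have a nonresonant rescaling. Since $\overline{\mathcal B}\setminus\mathcal B$ is negligible, we may assume $J\in\mathcal B$.

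*Step 3: Tunability.* Define

$$\Phi(w,J)=\big(\operatorname{tr}(D_wJ)^k\big)_{k=3,5,\dots,2m-1}\in\mathbb R^{m-1}$$

on the open set where $J\in\mathcal M_0$ and $L=D_wJ$ has distinct eigenvalues. We claim that the derivative with respect to $J$ is onto. Otherwise some nontrivial combination $Z$ of $L^2,L^4,\dots,L^{2m-2}$ satisfies $\operatorname{tr}(ZN)=0$ for all $N\in\mathcal M$. Then $Z$ is block-diagonal and commutes with $L$, so it is scalar. This is impossible, because the minimal polynomial of $L$ has degree $2m$.

By the parametric form of Sard's theorem, zero is a regular value of $\Phi(\cdot,J)$ for all $J$ outside a null set. That set is semi-algebraic, hence negligible. For the remaining $J\in\mathcal B\cap\mathcal M_0$, a nonresonant rescaling $L=D_wJ$ has $\Phi(w,J)=0$. The $m-1$ gradients in (2) with $k=3,\dots,2m-1$ are then independent, so $L$ is tunable. Finally, (1) gives $m\le r$, that is, $d\le2r$. *Q.E.D.*

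The next lemma shows that there are no other obstructions.

LEMMA 2: *For every admissible format, there is a nonempty open set of matrices in $\mathcal M$ that have a neutral rescaling.*

PROOF: For $r=2$, take the matrices for which $J_{12}J_{21}$ has distinct negative eigenvalues.

For $r\ge4$ it suffices to construct one tunable matrix $L$. Indeed, for $J\in\mathcal M$ near $L$ the implicit function theorem solves $\rho_1=\dots=\rho_{m-1}=0$ with $w$ near $\mathbf 1$. Then $\rho_m=0$ by the trace. The gradients remain independent, so $D_wJ$ is tunable. This also shows that a tunable matrix can be chosen with all entries outside the diagonal blocks nonzero.

We use induction on $m$, starting from the tunable matrix $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ of format $(1,1)$.

*Step 1: Reducing the format.* Take an admissible format with $r\ge4$. Subtract one from each of its two largest entries, those of players $a$ and $b$, and delete zeros. If $m=2$, this turns $(1,1,1,1)$ into $(1,1)$.

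If $m\ge3$, the result is again admissible with at least four players. At most two entries equal $m-1$, since $3(m-1)+1>2m$, so the new entries are less than $m-1$. If no player is deleted, the bounds on $r$ persist. If one is deleted, the format was $(d_a,1,\dots,1)$, and $2m-d_a\ge m+1$ players remain. If two are deleted, $2m-2$ remain. In each case at least $\max\{4,m-1\}$ players remain.

Let $L$ be tunable for the reduced format, with all entries outside the diagonal blocks nonzero. Regard $W=W(L)$, of dimension $m-2$, as a subspace of $\mathbb R^r$ by giving deleted players the entry zero. Write $e_i$ for the unit vectors of $\mathbb R^r$.

*Step 2: Adding two coordinates.* Choose a player $c\ne a$ with $e_a-e_c\notin W$. If $a$ or $b$ was deleted, take $c=b$. Otherwise such a player exists because the vectors $e_a-e_c$ span a space of dimension $r-1>m-2$.

Next choose coordinates $x,y,y'$ of the reduced format, and write $[x]$ for the player to whom $x$ belongs.

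- If $c=b$, let $x$ and $y=y'$ belong to two different players other than $a$ and $b$.
- If $c\ne b$, let $[y]=b$ and $[y']=c$, and let $[x]$ be a player other than $a,b,c$.

In both cases $e_a+e_{[y]}-e_b-e_{[y']}=e_a-e_c$.

Give $a$ a new coordinate $\alpha$ and $b$ a new coordinate $\beta$. Extend $L$ to a hollow matrix $\hat L$ whose only new nonzero entries are

$$\hat L_{\alpha\beta}=-\hat L_{\beta\alpha}=\frac1\varepsilon,\qquad \hat L_{\alpha x}=\hat L_{\beta x}=1,\qquad \hat L_{y\alpha}=\frac1{L_{xy}},\qquad \hat L_{y'\beta}=-\frac1{L_{xy'}}.$$

The only new cycles of length three are $\alpha\to x\to y\to\alpha$ and $\beta\to x\to y'\to\beta$. Hence

$$\tau(w):=\operatorname{tr}(D_w\hat L)^3=\operatorname{tr}(D_wL)^3+3w_{[x]}\big(w_aw_{[y]}-w_bw_{[y']}\big).$$

This function does not depend on $\varepsilon$, and $\tau(\mathbf 1)=0$. By (2), $\nabla\tau(\mathbf 1)\in W+3(e_a-e_c)$, so $\nabla\tau(\mathbf 1)\notin W$.

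*Step 3: Tuning.* The expression $\varepsilon^2\det(\lambda I-D_w\hat L)$ is a polynomial in $(\lambda,w,\varepsilon)$, and at $\varepsilon=0$ it equals $w_aw_b\det(\lambda I-D_wL)$. So $D_w\hat L$ has $m-1$ pairs of eigenvalues $\rho_j\pm\mathrm i\nu_j$ that are smooth in $(w,\varepsilon)$ near $(\mathbf 1,0)$ and reduce to those of $D_wL$ at $\varepsilon=0$. The other two eigenvalues have bounded sum and product asymptotic to $w_aw_b/\varepsilon^2$. They therefore form a pair $\rho_m\pm\mathrm i\nu_m$ with $\nu_m\to\infty$ as $\varepsilon\to0$.

The $m-1$ functions $\rho_1,\dots,\rho_{m-2},\tau$ vanish at $(\mathbf 1,0)$, and their gradients in $w$ are independent there. For small $\varepsilon>0$ they thus have a common zero $w$ near $\mathbf 1$, at which the gradients are still independent. At this point $\rho_m=-\rho_{m-1}$ by the trace, and

$$0=\tau=2\sum_j(\rho_j^3-3\rho_j\nu_j^2)=6\rho_{m-1}(\nu_m^2-\nu_{m-1}^2).$$

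Hence $D_w\hat L$ is neutral, with distinct eigenvalues. By (2), $\nabla\tau$ lies in the span of the $\nabla\rho_j$. That span therefore has dimension $m-1$, and $D_w\hat L$ is tunable. *Q.E.D.*

## 5. POTENTIAL STABILITY

A neutral linearization leaves stability to the higher-order terms. These can be controlled by letting the speeds vary with the state, provided that every oscillation can be influenced through the speed of some player. The following lemma verifies this.

LEMMA 3: *Let $L\in\mathcal M$ be nonresonant, and suppose that $r=2$ or that $L$ is tunable. Then there is a positive definite quadratic form $H$, constant along the solutions of $\dot z=Lz$, such that the quadratic forms*

$$q_i(z)=\nabla H(z)\cdot P_iLz,\qquad i=1,\dots,r,$$

*do not all vanish identically along any nonzero solution.*

PROOF: Choose complex coordinates $\zeta_1,\dots,\zeta_m$ on $\mathbb R^d$ with $\zeta_j(Lz)=\mathrm i\nu_j\zeta_j(z)$. Let $H=\frac12\sum_jh_j|\zeta_j|^2$, with weights $h_j>0$ to be chosen. Write

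$$\zeta_j(P_iLz)=\sum_k(\alpha_{ijk}\zeta_k+\beta_{ijk}\bar\zeta_k).$$

First-order perturbation of a simple eigenvalue gives $\operatorname{Re}\alpha_{ijj}=\partial\rho_j/\partial w_i$. Moreover,

$$q_i=\sum_jh_j\operatorname{Re}\big(\bar\zeta_j\,\zeta_j(P_iLz)\big).$$

Call a quadratic monomial in $\zeta,\bar\zeta$ *oscillating* if it is not one of the $|\zeta_j|^2$. By nonresonance, different oscillating monomials have different nonzero frequencies along solutions. So if all $q_i$ vanish along the solution through $z$, then

(i) $\sum_jh_j|\zeta_j(z)|^2\,\nabla\rho_j=0$, and

(ii) every oscillating monomial that occurs in some $q_i$ vanishes at $z$.

Note also that $(P_1L)^2=0$, because $L$ is hollow, and that $P_1L$ has rank $d_1$.

Suppose $L$ is tunable. If no $\operatorname{Re}(\bar\zeta_j\,\zeta_j(P_1Lz))$ contained an oscillating monomial, then $\zeta_j(P_1Lz)=\alpha_{1jj}\zeta_j$ for all $j$. The nonzero nilpotent matrix $P_1L$ would be diagonalizable, which is impossible. We can therefore choose $h$ so that $q_1$ contains an oscillating monomial. For $z\ne0$, (i) and tunability imply that all $\zeta_j(z)$ are nonzero. This contradicts (ii).

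Suppose $r=2$, and take any positive weights. Then $L^2$ is block-diagonal, so $P_1L$ commutes with it and preserves each of the $m$ planes $\ker(L^2+\nu_j^2I)$. Having square zero and rank $m$, it is nonzero and nilpotent on each plane. Thus $\beta_{1jj}\ne0$, and $\zeta_j^2$ occurs in $q_1$ for every $j$. Now (ii) gives $z=0$. *Q.E.D.*

LEMMA 4: *Let $\sigma^\ast$ be a regular equilibrium, and let $L=D_wJ$ satisfy the hypotheses of Lemma 3. For $K$ sufficiently large, $\sigma^\ast$ is asymptotically stable in every AMS dynamics whose speeds near $\sigma^\ast$ are*

$$\omega_i=w_i\big(1-Kq_i(z)\big)$$

*for the randomizers and $\omega_i=1$ for the other players.*

PROOF: On $\Delta(X)$ the dynamics is

$$\dot z=Lz+F_2(z)+F_3(z)-K\sum_iq_i(z)P_iLz+O(|z|^4),$$

where $F_2$ and $F_3$ are homogeneous of degrees two and three and do not depend on $K$.

For a polynomial $p$, let $\mathcal Lp=\nabla p\cdot Lz$, and let $\langle p\rangle(z)$ be the time average of $p(e^{tL}z)$. The operator $\mathcal L$ is diagonal on monomials in $\zeta,\bar\zeta$, so $p-\langle p\rangle$ lies in its range. By nonresonance, $\langle p\rangle=0$ for every cubic form $p$.

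Choose a cubic form $V_3$ with $\mathcal LV_3=-\nabla H\cdot F_2$, and put $\phi=\nabla H\cdot F_3+\nabla V_3\cdot F_2$. For any quartic form $V_4$, the function $V=H+V_3+V_4$ satisfies

$$\dot V=\phi-K\sum_iq_i^2+\mathcal LV_4+O(|z|^5).$$

By Lemma 3, $\sum_iq_i(e^{tL}z)^2$ is a nonzero, nonnegative trigonometric polynomial in $t$ for each $z\ne0$. Hence the quartic form $\langle\sum_iq_i^2\rangle$ is positive definite. Since $\phi$ does not depend on $K$, the form $\langle\phi\rangle-K\langle\sum_iq_i^2\rangle$ is negative definite for large $K$. Choose $V_4$ so that this form is the quartic part of $\dot V$. Then $\dot V\le-c|z|^4$ on the face near $\sigma^*$, for some $c>0$.

Off the face, let $\eta$ be the total weight on strategies outside the supports. By regularity, $\dot\eta\le-c'\eta$ near $\sigma^*$ for some $c'>0$. Also, $\dot z$ differs from its value on the face by $O(\eta)$. Therefore

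$$\frac d{dt}(V+\eta)\le-c|z|^4-\big(c'-O(|z|)\big)\eta,$$

and $V+\eta$ is a strict Lyapunov function on a neighborhood of $\sigma^*$ in $\Delta$. *Q.E.D.*

We can now state the main results. The first gives a criterion that refers only to the game. It also shows that, generically, sign-preserving and monotonic dynamics that are responsive stabilize nothing that a change of speeds cannot.

THEOREM 1: *In a generic game the following are equivalent for every mixed equilibrium $\sigma^\ast$:*

(a) *$\sigma^\ast$ is potentially stable.*

(b) *$\sigma^\ast$ is asymptotically stable in some AMS dynamics with $C^\infty$ speeds.*

(c) *The Jacobian of $\sigma^\ast$ has a neutral rescaling.*

*A single AMS dynamics with $C^\infty$ speeds makes all these equilibria asymptotically stable.*

PROOF: We first show that in a generic game no equilibrium has its Jacobian in the set $\mathcal E$ of Lemma 1. Fix the supports $X_i$, and let $N$ be the dimension of the space of payoffs. For $\sigma^*$ in the relative interior of $\Delta(X)$, the payoffs that make each player indifferent on $X_i$ at $\sigma^*$ form a linear subspace of dimension $N-d$. On this subspace the Jacobian is a linear function of the payoffs.

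This function maps onto $\mathcal M$. To see this, let $p_i$ list the probabilities under $\sigma^*$ of the non-reference strategies in $X_i$. The matrix $Q_i=\operatorname{diag}(p_i)-p_ip_i^{\top}$ is invertible. Given $J\in\mathcal M$, let the reference strategy of each player earn zero on the face, and let the other strategies in $X_i$ earn the vector

$$Q_i^{-1}\sum_{j\ne i}J_{ij}z_j. \tag{3}$$

These are expected payoffs of a game, and its Jacobian at $\sigma^*$ is $J$.

So for each $\sigma^*$, the payoffs with Jacobian in $\mathcal E$ lie in a set of dimension less than $N-d$. As $\sigma^*$ ranges over a $d$-dimensional set, the exceptional payoffs form a negligible set. Discard the closures of these sets for all supports, together with the closed null set of games having an irregular equilibrium.

In the remaining games, (b) implies (a) and (a) implies (c) by Proposition 1. If (c) holds, Lemmas 1 and 4 provide stabilizing speeds near $\sigma^*$. There are finitely many equilibria, so a partition of unity joins these local formulas into positive $C^\infty$ functions on $\Delta$. *Q.E.D.*

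THEOREM 2: (a) *In a generic game, every potentially stable mixed equilibrium has an admissible format.*

(b) *Let $(d_1,\dots,d_r)$ be admissible, and fix $n\ge r$ strategy sets with $|S_i|\ge d_i+1$ for $i\le r$. There is a nonempty open set of games, each of which has an equilibrium of this format that is asymptotically stable in some AMS dynamics with $C^\infty$ speeds.*

PROOF: Part (a) follows from Lemma 1 and the proof of Theorem 1.

For (b), take $J$ in the open set of Lemma 2. Define payoffs on the face by (3), and give very low payoffs to all strategies outside the supports. This yields a regular equilibrium with Jacobian $J$. Every nearby game has an equilibrium of the same format whose Jacobian has a neutral rescaling. Remove the closed null set excluded in Theorem 1, and apply that theorem. *Q.E.D.*

REMARK 1: For $r=2$, condition (c) says that all eigenvalues of $J_{12}J_{21}$ are real and negative, and one may take $w=\mathbf 1$. The correction $Kq_i$ can be cut off outside an arbitrarily small neighborhood of $\sigma^*$. The stabilizing speeds can then be chosen uniformly as close to those of the replicator dynamics as desired. For $r\ge4$, by contrast, the vector $w$ must solve $m-1$ independent equations that depend on the game.

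Proposition 1(b) gives a statement that needs no assumption on the speeds.

COROLLARY 1: *In a generic game, let $\sigma^\ast$ be a mixed equilibrium in which no randomizer uses all her pure strategies. If its format is not admissible, then $\sigma^\ast$ is unstable in every AMS dynamics.*

At a completely mixed equilibrium all excess payoffs vanish. Growth rates can then be Lipschitz continuous even though the speeds are discontinuous, a possibility related to the variable learning rates of Bowling and Veloso (2002). It removes every restriction on formats except $\max_id_i\le d/2$, which regularity itself imposes.

PROPOSITION 2: *Let $\max_id_i\le d/2$, $n=r$, and $|S_i|=d_i+1$ for all $i$. There is a nonempty open set of games, each of which has a completely mixed equilibrium that is asymptotically stable in some AMS dynamics whose speeds are continuous except at that equilibrium.*

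PROOF: See Appendix.

## 6. EXAMPLES

EXAMPLE 1: Consider four players with two strategies each, and put $x_j=2\sigma_j^1-1$. The first strategy of player $i$ earns $2(Jx)_i$ and the second earns zero, where

$$J=\begin{pmatrix}0&1&0&0\\-1&0&a&-b\\1&0&0&1\\1&0&-1&0\end{pmatrix},\qquad a,b>0,\quad a+b<1.$$

These are two coupled games of matching pennies. Equilibrium in the first requires $x_2=0$ and $x_1=ax_3-bx_4$. Equilibrium in the second then requires $x_3=-x_4=x_1$. So $x=0$ is the unique Nash equilibrium, and its Jacobian is $J$. Every face that is closed under better replies contains an equilibrium, so the criterion of Ritzberger and Weibull selects only $\Delta$ itself.

The characteristic polynomial of $D_wJ$ is

$$\lambda^4+(w_1w_2+w_3w_4)\lambda^2-w_1w_2(aw_3-bw_4)\lambda+(1-a-b)w_1w_2w_3w_4.$$

Hence $D_wJ$ is neutral exactly when $aw_3=bw_4$. If $a\ne b$, the equilibrium is exponentially unstable in the replicator dynamics. With $aw_3=bw_4$ and $w_1$ large, the ratio of the two frequencies exceeds three, so $D_wJ$ is nonresonant. It is tunable by (2), because the coefficient of $\lambda$ has a nonzero gradient. Lemma 4 thus gives a smooth AMS dynamics in which the equilibrium is asymptotically stable.

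EXAMPLE 2: Let exactly four players randomize in a generic game, however many players and strategies it has. By Theorem 2, the support sizes of a potentially stable equilibrium are, up to order, one of

$$(2,2,2,2),\quad(3,3,2,2),\quad(3,3,3,3),\quad(4,3,3,2),\quad(4,4,2,2).$$

All five occur on open sets of games. The sizes $(3,2,2,2)$ fail by parity, and $(4,2,2,2)$ fail because one player accounts for half of the dimension. The sizes $(4,4,3,3)$ fail because four real parts that sum to zero, and five in this case, cannot be exceeded by what four speeds can tune: the format has $m=5>r=4$.

## 7. DIRECTIONS FOR FURTHER RESEARCH

The results above are local, and the speeds are designed with knowledge of the whole game. Three questions remain. When can speeds make an equilibrium attract all interior states? Which formats survive if the speed of a population may depend only on its own payoffs? And among the equilibria of admissible format in a large random game, what fraction satisfies condition (c) of Theorem 1?

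## APPENDIX

PROOF OF PROPOSITION 1: (a) Fix a randomizer $i$. In both classes of dynamics, $f_i^k(\sigma^*)=0$ for $k\in X_i$. For these $k$, let $a^k$ and $b^k$ be the derivatives at $\sigma^*$ of $g_i^k$ and $f_i^k$ along the face. Differentiating $\sum_k\sigma_i^kg_i^k=\sum_k\sigma_i^kf_i^k=0$ gives

$$\sum_k\sigma_i^{*k}a^k=0,\qquad\sum_k\sigma_i^{*k}b^k=0. \tag{4}$$

Since $J$ is invertible, the first equation is the only linear relation among the $a^k$, up to scale. We use the fact that a linear form which is nonpositive wherever a nonzero linear form $a$ is negative must be a nonnegative multiple of $a$.

In an SPS dynamics this fact gives $b^k=c^ka^k$ with $c^k\ge0$. By (4), all the $c^k$ are equal.

In a monotonic dynamics it gives $b^k-b^l=c^{kl}(a^k-a^l)$ with $c^{kl}\ge0$. For distinct $k,l,h$, the forms $a^k-a^l$ and $a^l-a^h$ are independent, so $c^{kl}=c^{lh}=c^{kh}$. All these constants therefore have a common value $c$. Then $b^k-ca^k$ does not depend on $k$, and it vanishes by (4).

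In both cases $b^k=w_ia^k$ for all $k\in X_i$, and responsiveness gives $w_i>0$. So the linearization is $D_wJ$. This matrix is invertible and has zero trace. If it is not neutral, it has an eigenvalue with positive real part. Then the origin is unstable for $\dot z=D_wJz+o(|z|)$ (Coddington and Levinson (1955, Chapter 13)). Since the face is invariant, $\sigma^*$ is unstable.

(b) Let $\omega_i$ be continuous at $\sigma^*$. For $k\in X_i$ we have $g_i^k(\sigma^*)=0$, so $f_i^k=\omega_ig_i^k$ has the nonzero derivative $\omega_i(\sigma^*)a^k$. If player $i$ has an unused strategy $l$, then $g_i^l(\sigma^*)<0$, and $\omega_i=f_i^l/g_i^l$ is continuous near $\sigma^*$. *Q.E.D.*

PROOF OF PROPOSITION 2: Let $m=\lfloor d/2\rfloor$, so that $d_i\le m$ for all $i$. List the coordinates player by player as $x_1,\dots,x_d$. For $j\le m$, the coordinates $x_j$ and $x_{j+m}$ belong to different players. Define $J_0\in\mathcal M$ by

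$$\dot x_j=j\,x_{j+m},\qquad\dot x_{j+m}=-j\,x_j,\qquad j=1,\dots,m.$$

If $d$ is odd, the last row and column of $J_0$ are zero.

For even $d$, put $J_\varepsilon=J_0$ and $\kappa=0$, and omit the variable $s$ below. For odd $d$, the owner of $x_d$ has at most $m-1$ other coordinates. So she owns neither member of some pair $(x_j,x_{j+m})$. Obtain $J_\varepsilon\in\mathcal M$ from $J_0$ by placing $\varepsilon$ in position $(j+m,d)$ and $-\varepsilon$ in position $(d,j)$. The affected $3\times3$ block has characteristic polynomial $\lambda^3+j^2\lambda+j\varepsilon^2$. For small $\varepsilon>0$ it has a real root $-\kappa<0$ and two complex roots with real part $\kappa/2$.

Choose coordinates $(\xi,s)\in\mathbb R^{2m}\times\mathbb R$ that put $J_\varepsilon$ in real canonical form, depend continuously on $\varepsilon$, and are the original coordinates at $\varepsilon=0$. Define

$$H=\tfrac12(|\xi|^2+s^2),\qquad q_i=\nabla H\cdot P_iJ_\varepsilon z,\qquad\omega_i=1-\delta\,q_i/H,$$

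with $\omega_i(0)=1$. Fix $\delta>0$ so small that $1/2\le\omega_i\le3/2$ for all small $\varepsilon$. The system

$$\dot z=\sum_i\omega_i(z)P_iJ_\varepsilon z \tag{5}$$

is Lipschitz continuous and homogeneous of degree one. Along its nonzero solutions,

$$\dot H\le\kappa\big(\tfrac12|\xi|^2-s^2\big)-\delta\sum_iq_i^2/H. \tag{6}$$

We claim that, for small $\varepsilon>0$, every nonzero solution has $H(z(1))<H(z(0))$. First take $\varepsilon=0$. If $H$ does not fall on $[0,1]$, then all $q_i$ vanish there, and $z(t)$ solves $\dot z=J_0z$. Each $q_i$ is a sum of terms $\pm j\,x_jx_{j+m}$, which oscillate at the distinct frequencies $2j$, and every pair occurs in some $q_i$. Hence $\xi\equiv0$. This proves the claim for even $d$.

For odd $d$, suppose the claim fails along a sequence $\varepsilon\downarrow0$, with initial states of unit length. By (6), each offending solution has $|\xi|>|s|$ at some time in $[0,1]$. A limit of these solutions solves the system for $\varepsilon=0$, has $\xi\not\equiv0$, and has $H(z(1))\ge H(z(0))$. This contradicts the preceding paragraph.

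Fix such an $\varepsilon$. By compactness and homogeneity, $H(z(1))\le\theta H(z(0))$ for some $\theta<1$. In particular $J_\varepsilon$ is invertible. Use (3) to obtain a game with a regular, completely mixed equilibrium whose Jacobian is $J_\varepsilon$.

In each nearby game, use the same functions $\omega_i$ of the deviation $z$ from that game's equilibrium. The growth rates $\omega_ig_i^k$ are Lipschitz continuous, since $g_i^k=O(|z|)$ and $|\nabla\omega_i|=O(1/|z|)$. So they define an AMS dynamics. Near $z=0$ its vector field differs from (5) by at most an arbitrarily small multiple of $|z|$, provided the game is close enough. By Gronwall's inequality, solutions near zero stay within a constant multiple of $|z(0)|$ during one unit of time, and $H$ contracts over that time by a fixed factor less than one. The equilibrium is therefore asymptotically stable. *Q.E.D.*
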